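# The Edmonds–Johnson Property on Graphs with No Prism Minor

Claude

*Autonomous unpublished manuscript*

An integral matrix has the *Edmonds–Johnson property* if one round of Chvátal cuts yields the integer hull, for all integral bounds on its variables and rows. Gerards and Schrijver conjectured that two matrices, $A_3$ and $A_4$, are the only excluded minors for this property among totally half-modular matrices. Del Pia (2026) showed that this is false. We consider the totally half-modular matrices whose reduction modulo 2 is represented by a graph $G$, so that their Chvátal cuts are odd-cut constraints. We prove the conjecture whenever $G$ has no prism minor, and we show that it holds for no larger minor-closed class of graphs. If $G$ is series-parallel, then $A_3$ is the only obstruction. As a consequence, odd-cut constraints describe the windy postman polyhedron of a series-parallel graph under arbitrary integral lower and upper bounds.

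**Keywords:** Chvátal closure, half-integral polyhedra, excluded minors, windy postman problem

**Contents**

1. Preliminaries
2. The Edmonds–Johnson Property
3. Tame Lattices
4. Fractional Extreme Points
5. Graphs with No Prism Minor
6. Conclusions

## 1 Preliminaries

Graphs may have loops and parallel edges. A *cut* is the set $\delta(S)$ of edges with exactly one end in a vertex set $S$, and its *shores* are $S$ and its complement. The *prism* consists of two disjoint triangles joined by a perfect matching. A graph is *series-parallel* if it has no $K_4$ minor. We write $x(D)=\sum_{e\in D}x_e$. For a polyhedron $P$, we write $P'$ for its Chvátal closure and $P_I$ for its integer hull.

Let $A$ be an integral $m\times n$ matrix, and let $E$ be the set of its columns and rows. Define
$$L=L(A)=\{(x,Ax):x\in\mathbb Z^n\}\subseteq\mathbb Z^E.$$
If $W$ is the real span of $L$, then $L=W\cap\mathbb Z^E$. A *box polyhedron* of $A$ is a set $\{v\in W:l\le v\le u\}$, where each bound is an integer or infinite.

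A vector is *small* if its entries lie in $[-2,2]$. A nonzero vector of $L$ is *elementary* if its support is minimal, and *primitive* if its entries have no common factor. A sum of vectors is *conformal* if no two summands have opposite signs in a coordinate. A lattice is *tame* if each of its vectors is a conformal sum of small lattice vectors. Tameness is preserved by projection and by setting coordinates to zero.

The matrix $A$ is *totally half-modular* if each nonsingular square submatrix has a half-integral inverse. Equivalently, every primitive elementary vector of $L$ is small; see Appa and Kotnyek (2004) and Ekbatani et al. (2021, Section 3). In particular, the entries of $A$ lie in $\{0,\pm1,\pm2\}$. A *minor* of $A$ is obtained by deleting, permuting or negating rows and columns, dividing even rows by 2, and pivoting on entries $\pm1$. A pivot exchanges a row with a column and, up to signs, leaves $L$ unchanged.

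A *parity graph* of $A$ is a graph $G=(V,E)$ whose edge sets with all degrees even are exactly the sets $\{e:v_e\text{ odd}\}$, $v\in L$. In other words, $[A\;I]$ represents the cycle matroid of $G$ over $\mathrm{GF}(2)$. Loops correspond to even columns, and bridges to even rows. We take $G$ to be connected, identifying one vertex from each component if necessary.

Let $L/e$ be the projection of $L$ onto $E-e$, and let $L\setminus e$ be the projection of $\{v\in L:v_e=0\}$.

**Lemma 1** *Let $A$ be totally half-modular.*

1. *$L\setminus e$ is the lattice of a minor of $A$. So is $L/e$, unless $e$ is an even column.*
2. *If $G$ is a parity graph of $A$, then $G\setminus e$ is one for $L\setminus e$ when $e$ is not a bridge, and $G/e$ is one for $L/e$ when $e$ is not a loop.*
3. *If $L$ projects bijectively onto $L(B)$, then $B$ is a minor of $A$.*

**Proof.** A row or column that is not even contains a $\pm1$ on which we can pivot. Deleting a column gives $L\setminus e$, and deleting a row gives $L/e$. A nonzero even row can be halved first. This proves 1 and 2.

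In 3, a vector that is even on the retained coordinates lies in $2L$. Hence no discarded coordinate is an even column, and we can remove these coordinates one by one. Finally, two totally half-modular matrices with the same lattice differ by pivots, by basis exchange over $\mathrm{GF}(2)$. □

**Lemma 2** *Let $A$ be totally half-modular with parity graph $G$, and let $P$ be a box polyhedron. Then $P'$ is obtained from $P$ by adding the following* odd-cut constraints*: for each cut $D$ of $G$ and each choice of one finite bound per edge of $D$, if the chosen bounds have an odd sum, then their slacks add up to at least 1.*

**Proof.** It suffices to derive Chvátal cuts from linearly independent bounds with multipliers in $[0,1)$. By total half-modularity, the nonzero multipliers equal $\frac12$. The form $\frac12\sum_{e\in D}\pm v_e$ is integral on $L$ exactly when $D$ is a cut. □

## 2 The Edmonds–Johnson Property

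A matrix has the *Edmonds–Johnson property*, or is *EJ*, if $P'=P_I$ for all its box polyhedra. In the setting of Lemma 2 it does not matter whether infinite bounds are allowed, since bounds far from a point cannot cut it off.

The linear relaxation of the windy postman problem is half-integral, and its Chvátal cuts are odd-cut constraints. The following result settled a conjecture of Win (1987).

**Theorem 3 (Zaragoza Martínez, 2005)** *The windy postman relaxation of a graph, together with its odd-cut constraints, is integral for all integral demands and all nonnegative integral traversal requirements if and only if the graph is series-parallel.*

It is natural to ask which other half-integral systems become integral in this way. The Edmonds–Johnson property is closed under minors, and
$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad A_4=\begin{pmatrix}1&1&0&2\\1&0&1&2\\0&1&1&2\end{pmatrix}$$
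are minor minimal totally half-modular matrices without it. See Del Pia et al. (2018) for these facts and for the following conjecture.

**Conjecture 4 (Gerards and Schrijver)** *A totally half-modular matrix is EJ if and only if it has no $A_3$ or $A_4$ minor.*

The conjecture was proved for several kinds of incidence matrices:

- matrices whose columns have $\ell_1$-norm at most 2 (Edmonds and Johnson, 1973), and their transposes (Gerards and Schrijver, 1986);
- totally unimodular matrices with two nonzeros per row, with some columns doubled (Del Pia and Zambelli, 2009);
- totally half-modular matrices obtained by doubling columns of a $\{0,\pm1\}$-matrix with at most two nonzeros per column (Del Pia et al., 2018).

Del Pia (2026) disproved it in general.

In what follows, we restrict only the reduction of a totally half-modular matrix modulo 2. We prove Conjecture 4 whenever there is a parity graph with no prism minor, and we show that it fails on the prism. Our result contains Theorem 3. It does not contain the results listed above, which allow other reductions modulo 2.

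Sections 3 and 4 apply to arbitrary parity graphs. A totally half-modular matrix with a parity graph is *critical* if $L\setminus e$ is tame and EJ for every non-bridge $e$, and $L/e$ is tame and EJ for every non-loop $e$. For a box polyhedron $P$ of a critical matrix,
$$P'=P_I\ \text{ if some non-loop has no finite bound, or some non-bridge } e \text{ has } l_e=u_e. \tag{1}$$

## 3 Tame Lattices

**Theorem 5** *If $A$ is critical and $L$ is not tame, then $A$ has an $A_3$ minor.*

**Proof.** Let $Z$ be a maximal set of bridges such that $L_0=\{v\in L:v_Z=0\}$ is not tame. Let $R\subseteq E\setminus Z$ be minimal such that the projection $\Lambda$ of $L_0$ onto $R$ is not tame. Criticality and the choice of $Z$ give the following fact.

(∗) A vector of $L_0$ with a zero outside $Z$, and hence a vector of $\Lambda$ with a zero, is a conformal sum of small lattice vectors.

Call a vector of $\Lambda$ *bad* if it is not small and is not a conformal sum of two nonzero vectors of $\Lambda$. Choose a bad vector $g$ with as many entries $\pm1$ as possible. By (∗) it has no zeros, so we may assume that $g>0$. Let $U=\{e:g_e=1\}$, and fix $h$ with $g_h\ge3$. Since $g$ is bad, we have:

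(∗∗) No nonzero small $u\in\Lambda$ satisfies $u\ge0$ and $u\le1$ on $U$.

**Step 1: projection onto $U$ is injective, and $|U|\ge2$.** By projecting an elementary vector of $L_0$, we see that $\Lambda$ contains a nonzero small vector. Suppose that some nonzero $w\in\Lambda$ vanishes on $U$. We may take $w$ to be small, by (∗) or, if $U=\emptyset$, by the previous remark. By (∗∗), $w$ has entries of both signs.

Take the least $k\ge1$ such that $g'=g+kw$ has an entry at most 1 outside $U$. Then $g'$ is nonnegative and nonzero. It has a zero or has more ones than $g$, so it is not bad. If it is neither small nor has a zero, it splits conformally into two nonzero vectors, and one of them has a zero. In all cases (∗) gives a nonzero small conformal summand of $g'$, contradicting (∗∗).

Finally, $|U|\le1$ would give $\Lambda\subseteq\mathbb Zg$, which has no nonzero small vector.

**Step 2: $R=U\cup\{h\}$, and only $0$ and $g$ are $0/1$-valued on $U$.** Suppose that $e\in R\setminus U$ and $e\ne h$. By minimality, the projection of $g$ onto $R-e$ is a conformal sum of at least two nonzero vectors. By Step 1, their lifts add up to $g$, and each has a zero in $U$. One of them is nonnegative at $e$, contradicting (∗) and (∗∗).

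If $v\notin\{0,g\}$ is $0/1$-valued on $U$, then both $v$ and $g-v$ have a zero in $U$. One of them is nonnegative at $h$, which gives the same contradiction.

**Step 3: $g+2\Lambda$ is the only coset of $2\Lambda$ without a small vector.** If $d\in g+2\Lambda$ were small, Step 2 applied to $(g+d)/2$ would give $d=\pm g$.

Suppose that $w\in L_0$ has a zero outside $Z$. While $w$ has an entry of absolute value at least 3, subtract twice a small conformal summand that is nonzero there. This keeps the zero and decreases the norm, so $w+2L_0$ contains a small vector.

Two vectors in different cosets of $2L_0$ differ in parity at some coordinate $e$. This coordinate takes an odd value on $L_0$, and it takes the value 1 or 2 on an elementary vector. Hence it takes every integer value, and one of the two cosets contains a vector vanishing at $e$. So at most one coset of $2L_0$ has no small vector, and the claim follows.

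It also follows that the projection $L_0\to\Lambda$ is injective. Otherwise $g$ would have lifts in two different cosets of $2L_0$.

**Step 4: the vectors $b^e$.** We show that for each $e\in U$ there is a small $b^e\in\Lambda$ such that $b^e_e=2$, $b^e$ is $0/1$-valued on $U-e$ and has a zero there, and $g-b^e$ is small.

By minimality of $R$, some $v\in\Lambda$ lies between $0$ and $g$ on $R-e$, and equals neither of them there. By Step 2, $v_e\notin\{0,1\}$. Replacing $v$ by $g-v$ if necessary, assume that $v_e\ge2$. One of $v$ and $v-g$ is $0/1$-valued on $U-e$ with a zero there. Let $b^e$ be a small conformal summand of that vector with $b^e_e>0$. By Step 2, $b^e_e=2$.

Let $c=g-b^e$, so that $c_e=-1$. If $c$ has a zero, then it is small: by Step 2, each summand given by (∗) that vanishes at $e$ is zero. Otherwise $c$ is $\pm1$-valued on $U$. Since $b^e/2\notin\Lambda$, Step 3 gives a small $d\in c+2\Lambda$, and we may assume that $d_e=1$. Step 2 gives $(c+d)/2=0$, so again $c$ is small.

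It follows that $b^e_h,c_h\in\{1,2\}$. The vector $b^e-c$ lies in $g+2\Lambda$, so it has no zero. Therefore $g_h=3$.

**Step 5: classes of size four.** Since $g$ is odd on all of $R$, every cut contained in $R$ has even size. Partition $R$ into *classes*, where $e$ and $f$ are in the same class if $\{e,f\}$ is a cut. Every vector of $\Lambda$ has constant parity on each class.

Let $P$ be the box polyhedron given by $v_Z=0$ and $0\le v\le1$ on $U$. Its only integral points are $0$ and $g$. The bridges in $Z$ can be omitted from its odd-cut constraints.

By (1), the closure of $P\cap\{v_h=1\}$ is empty. Thus $g/3$ violates an odd-cut constraint of this polyhedron. All slacks on $U$ are at least $\frac13$, so the cut has two edges. If both were in $U$, their slacks would be $\frac13$ and $\frac23$. Hence the class $K_0$ of $h$ contains some $f\in U$.

In particular, $h$ is not a loop, so by (1) $P'$ is the segment from $0$ to $g$. The odd-cut constraints tight at $g/2$ have the form $v_e\ge v_{e'}$, with $e,e'\in U$ in the same class. Consequently, a vector of $\Lambda$ that is constant on $K\cap U$ for every class $K$ is a multiple of $g$.

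Since $b^e$ is not such a multiple, $|K\cap U|\ge2$ for each class $K$. For $e\in K\cap U$, parity shows that $b^e$ vanishes on $(K\cap U)-e$ and is constant on $K'\cap U$ for $K'\ne K$. Therefore
$$\sum_{e\in K\cap U}b^e=2g. \tag{2}$$

If $K=K_0$, each $b^e_h$ is even and so equals 2. Then (2) gives $|K_0\cap U|=3$. If $K\ne K_0$, coordinate $f$ of (2) shows that exactly two summands are odd on $K_0$. These have $b^e_h=1$, and the others have $b^e_h=2$. Thus every class has four elements.

Let $k$ be the number of classes. By subtracting integer multiples of the $b^e$, we can make any vector of $\Lambda$ constant on each $K\cap U$. So $\Lambda$ is generated by $g$ and the $b^e$, and it has rank $3k$.

**Step 6: $k=1$.** For all $v\in\Lambda$ we have $v\cdot v\equiv g\cdot v\equiv0\pmod4$. The first congruence holds on each class. The second holds on the generators: $g\cdot g=4k+8$, and $g\cdot b^e$ is $2+6$ plus a multiple of 4.

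Let $\Gamma\supseteq2\Lambda$ consist of the vectors $u\in\Lambda$ that have even entries and satisfy $u(K)\equiv0\pmod 4$ for each class $K$. One of these $2k$ conditions is redundant, since $u(R)=g\cdot u-2u_h$. Hence $\Gamma/2\Lambda$ has dimension at least $k+1$ over $\mathrm{GF}(2)$.

For $u\in\Gamma$ and $v\in\Lambda$ we have $u\cdot v\equiv0\pmod4$, so
$$\|g+u+2v\|^2\equiv\|g+u\|^2\pmod{16}.$$
Thus $Q(u)=(\|g+u\|^2-\|g\|^2)/8 \bmod 2$ is a quadratic form on $\Gamma/2\Lambda$, with bilinear form $u\cdot u'/4$.

Suppose that $k\ge2$. By Chevalley's theorem, a quadratic form in at least three variables over a finite field has a nontrivial zero $u$. Every vector of $g+u+2\Lambda$ then has odd entries and squared norm $4k+8$ modulo 16. None of them is small, contradicting Step 3.

**Step 7: the minor.** After negating coordinate $h$, the lattice $\Lambda$ consists of the vectors $v\in\mathbb Z^4$ with sum zero and all entries of equal parity. Each other coordinate of $L_0$ is a form $z=\frac12\sum a_iv_i$, where $a$ is integral, has even sum, and is determined up to an additive constant.

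Let $\chi_i$ denote the unit vectors. The lift of $2(\chi_i-\chi_j)$ is primitive and elementary. Hence $|a_i-a_j|\le2$ for every such $z$, and $a_i-a_j$ is odd for some $z$. For such a $z$, up to order and a constant, $a$ is $(1,1,0,0)$ or $(1,-1,0,0)$. In the second case, the lift of $(2,2,0,-4)$ would be primitive and elementary but not small.

So $z$ is half the sum of two of the $v_i$. Applying the argument again to that pair gives a second such coordinate. After relabelling, we have coordinates $z=(v_1+v_2)/2$ and $z'=(v_1+v_3)/2$, up to sign. Expressing $v_2,-v_4,v_3$ in terms of $-v_1,z,z'$ gives $A_3$, and Lemma 1 applies. □

## 4 Fractional Extreme Points

In the next two lemmas, $A$ is critical and tame, but not EJ. Choose a box polyhedron $P$ with $P'\ne P_I$ and as few finite bounds as possible. Let $x$ be a rational point in a minimal face of $P'$ that contains no integral point. Then $x\notin P_I$. Let $N$ be the set of non-loop edges of the parity graph $G$.

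**Lemma 6** *The graph $G$ is 3-edge-connected. Loops have no finite bounds. Each edge of $N$ has exactly one finite bound, which has positive slack at $x$ and occurs in a tight odd-cut constraint. The projection of $W$ onto $N$ is injective.*

**Proof.** Let $\beta$ be a finite bound, with slack $s_\beta$. By the choice of $P$, the point $x$ is the average of a list of integral points that satisfy every bound except possibly $\beta$. Call this a *$\beta$-list*. Some member violates $\beta$.

Lists can be *balanced* at a coordinate $e$. If two members $p,p'$ satisfy $p'_e-p_e\ge3$, tameness gives a conformal summand $w$ of $p'-p$ with $w_e=2$. Replace $p,p'$ by $p+w,p'-w$. This preserves the average, all bounds satisfied by both points, and the parities at $e$. It also decreases the sum of squared norms. So we may assume that the values at $e$ lie among three consecutive integers.

Suppose that $\beta$ bounds a bridge. Then $x$ satisfies $\beta$ rounded to an even integer. A balanced $\beta$-list takes at most two consecutive even values there, so all its members satisfy $\beta$, a contradiction. By (1), every non-loop has a finite bound, so $G$ has no bridges.

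No bound is tight at $x$, since otherwise we could fix that coordinate and apply Lemma 2 and (1). Every bound occurs in a tight odd-cut constraint, since otherwise removing it would preserve the minimal face containing $x$. Hence loops have no bounds, and $0<s_\beta(x)<1$ for every $\beta$.

In a balanced $\beta$-list, $s_\beta$ therefore takes values in $\{-1,0,1\}$, and $-1$ occurs. Thus
$$\text{the fraction of its members with } s_\beta \text{ odd exceeds } s_\beta(x). \tag{3}$$

Suppose that distinct bounds $\beta,\gamma$ belong to one edge, or to the two edges of a cut. Then $s_\beta+s_\gamma$ has constant parity on $L$.

If it is even, then (3) gives $s_\beta(x)<s_\gamma(x)$, because a $\beta$-list satisfies $\gamma$. By symmetry, this is impossible.

If it is odd, then $s_\beta(x)+s_\gamma(x)\ge1$. By (3), we can mix a $\beta$-list and a $\gamma$-list so that the fraction with $s_\beta$ odd is exactly $s_\beta(x)$. The fraction with $s_\gamma$ odd is then at most $s_\gamma(x)$. Balance the list at the edges of $\beta$ and $\gamma$, which preserves both fractions. As in (3), a negative slack would make one of these fractions too large. Hence $x\in P_I$, a contradiction.

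Finally, suppose that a primitive elementary vector vanishes on $N$. Moving $x$ along it, we can make some loop coordinate zero while staying in the same face. This contradicts Lemma 2 and (1). □

From now on, we identify points with their slack vectors in $\mathbb R^N$. We identify $L$ with its projection onto $N$, with the corresponding signs. An *integral point* always means the slack vector of a member of $L$.

The odd cuts are the $T$-cuts of $G$ for a fixed $T\subseteq V$, and $p(D)$ is odd for every integral point $p$ and every odd cut $D$. Since $x>0$, both shores of a tight odd cut induce connected subgraphs.

Let $\mathcal L$ be a maximal cross-free family of tight odd cuts. By the usual uncrossing argument (see Edmonds et al., 1982), their incidence vectors span those of all tight odd cuts. Thus every edge of $N$ lies in a member of $\mathcal L$, and
$$\text{a point is determined by its values on the cuts of }\mathcal L. \tag{4}$$

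An edge is *short* if it lies in exactly two members of $\mathcal L$. A *leaf* is a minimal shore $S$ of a member of $\mathcal L$ with $2\le|S|\le|V|-2$. If there is no such shore, $V$ is the only leaf.

**Lemma 7**

1. *Every edge of $N$ lies in at least two members of $\mathcal L$, and every member of $\mathcal L$ has three edges.*
2. *If $S$ is a leaf, then $|S|\ge3$, the edges of $N$ inside $S$ are short, and $\delta(a)\in\mathcal L$ for all $a\in S$.*
3. *Let $e$ be a short edge, lying in $D_1,D_2\in\mathcal L$. For $i=1,2$ there is a $0/1$-valued integral point $q_{D_i}$ with value 3 on $D_i$ and value 1 on the other members of $\mathcal L$. The supports of these two points meet only in $e$, and $\mathbf 1-q_{D_1}-q_{D_2}$ is an integral point.*
4. *$x_e=\frac13$ for all $e\in N$.*

**Proof.** Consider a balanced list for the bound of an edge $e$. If $D\in\mathcal L$ avoids $e$, then every member $p$ has $p(D)\ge1$, and so $p(D)=1$. Thus the members restrict to unit vectors on $D$, and all unit vectors occur. By (4), they lie in an affine space whose dimension is at most the number of cuts of $\mathcal L$ containing $e$.

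Suppose that this number is at most two and that such a $D$ exists. Since $|D|\ge3$, the edge $e$ is short and $|D|=3$. Moreover, the list has exactly three distinct points. They are the points of a plane that restrict to the unit vectors on $D$.

If $|\mathcal L|\le1$, then $\dim W\le1$ and $P'=P_I$. If $|\mathcal L|=2$, an edge in just one of the two cuts contradicts the last paragraph. So $|\mathcal L|\ge3$, every edge lies in at least two cuts, and the last paragraph applies to every short edge $e$.

No other edge lies in exactly the same two cuts as $e$. Its list would consist of the same three points, one of which is negative at $e$. Hence each edge $f\ne e$ lies in a cut avoiding $e$. It has value 1 in one of the three points, and value 0 in the other two.

Let $S$ be a leaf. An edge $ab$ inside $S$ can lie only in the members $\delta(a)$ and $\delta(b)$ of $\mathcal L$. So it is short and has no parallel edge, and $S\subseteq T$. If $S\ne V$, then $|S|$ is odd. If $S=V$, then $|S|\ge|\mathcal L|\ge3$. This proves 2.

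The subgraph induced by $S$ is not a star. Otherwise two of its pendant vertices would each have degree three in $G$, and together they would send four edges out of $S$, whereas $|\delta(S)|\le3$. Therefore each member of $\mathcal L$ avoids some edge inside $S$, which proves 1.

Now let $e,D_1,D_2$ be as in 3. Suppose that the two edges of $D_1-e$ belong to different points of the list. By parity, those two points vanish at $e$. The third is then positive at $e$, and no member violates the bound, a contradiction.

So one point $p_1$ contains both edges, and all three points are $\pm1$ at $e$. By (4), the values on $D_1$ and $D_2$ are affine coordinates on the plane. The value on $D_1$ is therefore nonconstant with average 1, which forces $p_1(D_1)=3$. Likewise, a point $p_2\ne p_1$ has $p_2(D_2)=3$. The third point $p_3$ equals $-1$ at $e$.

The values of $p_1,p_2,p_3$ on $(D_1,D_2)$ are $(3,1)$, $(1,3)$ and $(-1,-1)$. Their weighted average is $(1,1)$, so all three weights equal $\frac13$. This proves 3 and 4. □

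We obtain a statement in the spirit of the theorem of Lehman (1990) on minimally nonideal matrices.

**Theorem 8** *Let $A$ be a totally half-modular matrix that has a parity graph, has no $A_3$ minor, and is not EJ. Then some minor of $A$ has a 3-edge-connected parity graph and a box polyhedron whose closure has an extreme point at which every finite bound has slack $\frac13$.*

**Proof.** Delete non-bridges and contract non-loops for as long as the result fails to be both tame and EJ. The final matrix is critical. It is tame by Theorem 5, so it is not EJ, and Lemmas 6 and 7 apply. □

## 5 Graphs with No Prism Minor

The next three lemmas keep the setting of Lemmas 6 and 7. We ignore loops when describing $G$, and we write $q_a$ for $q_{\delta(a)}$.

Suppose that $D_1,D_2,D_3\in\mathcal L$ pairwise share short edges. These three edges each lie in two of the points $q_{D_i}$. Every other edge lies in at most one of them. It also lies in at least one, since it belongs either to some $D_i$ or to another cut of size three that meets all three supports. Hence
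$$q_{D_1}+q_{D_2}+q_{D_3}-\mathbf 1\ \text{ is the incidence vector of the three short edges.} \tag{5}$$
By Lemma 7, this vector is a difference of integral points, so it belongs to $L$.

**Lemma 9** *If $G=K_4$, then $A$ has an $A_4$ minor.*

**Proof.** By (4) and (5), the four triangles form a basis of $W$. Write $v=\sum_w\lambda_w\Delta_w$, where $\Delta_w\in L$ is the triangle missing $w\in\{a,b,c,d\}$. For $v\in L$, both $v_{ab}=\lambda_c+\lambda_d$ and $v(\delta(a))/2=\lambda_b+\lambda_c+\lambda_d$ are integers. By symmetry, the triangles generate $L$. Since $L$ has rank 4 and the cycle space of $K_4$ has dimension 3, there is exactly one loop $z$.

Let $\zeta_w$ be the $z$-coordinate of $\Delta_w$, and let $\zeta=\sum_w\zeta_w$. The vector $\sum_{w'}\Delta_{w'}-2\Delta_w$ is primitive, elementary, and even on $N$. Therefore $\zeta-2\zeta_w=\pm1$ for each $w$. Summing over $w$ gives $\zeta=\pm1$. So, up to sign and labels, $z=\lambda_d$. Then
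$$v_{ad}=v_{ab}+v_{ac}-2z,\qquad v_{bd}=v_{ab}+v_{bc}-2z,\qquad v_{cd}=v_{ac}+v_{bc}-2z,$$
which is $A_4$ after negating $z$. □

**Lemma 10** *If every leaf is a triangle, then the three edges leaving a leaf have distinct outer ends.*

**Proof.** Let $S'=\{w_1,w_2,w_3\}$ be a leaf. Let $e_i$ be its edge opposite $w_i$, and let $f_i$ be the edge leaving $S'$ at $w_i$. Suppose that $f_2$ and $f_3$ have the same outer end.

A cut containing $f_2$ also contains $f_3$ or $e_1$. In a 3-edge-connected graph, distinct cuts of size three share at most one edge. So $f_2$ lies only in the members $\delta(S')$ and $\delta(w_2)$ of $\mathcal L$, and it is short. The same argument applies to $f_3$. By (5), the incidence vectors $\Delta$ of $\{e_1,e_2,e_3\}$ and $\Delta'$ of $\{e_1,f_2,f_3\}$ belong to $L$.

The shore $V\setminus S'$ contains another leaf $\{a,b,c\}$. On the six edges $e_i,f_i$, each of $q_a,q_b,q_c$ has support $\{e_i,f_i\}$ for some $i$. By (5), the three indices are different. Label the vertices so that $q_a$ has index 1 and $q_b$ has index 2, and let
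$$g=q_a-q_b+\Delta+\Delta'\in L.$$
Then $g$ equals $(3,0,1)$ on $(e_1,e_2,e_3)$ and $(1,0,1)$ on $(f_1,f_2,f_3)$. Elsewhere it agrees with $q_a-q_b$.

Write $g$ as a conformal sum of small vectors of $L$. Each summand is even on $\delta(w_2)$, so exactly one summand is odd at $e_1$. Hence another summand $y$ has $y_{e_1}=2$. By parity on the cuts $\delta(w_i)$, it vanishes on $e_2,e_3,f_1,f_2,f_3$.

Let $D\in\mathcal L$ be different from $\delta(a)$, $\delta(b)$, $\delta(S')$ and the $\delta(w_i)$. On $D$, the vector $g$ is zero or a permutation of $(1,-1,0)$. Since $y(D)$ is even, $y(D)=0$.

In particular, taking $D=\delta(c)$ gives $y_{ac}=-y_{bc}=\eta\in\{0,1\}$. Parity then gives $y(\delta(a))=2\eta$ and $y(\delta(b))=-2\eta$. Therefore the integral point
$$(\mathbf 1-q_{w_2}-q_{w_3})+y-\eta(q_a-q_b)$$
has value 1 on every cut of $\mathcal L$. By (4) it equals $x$, a contradiction. □

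**Lemma 11** *If every leaf is a triangle, then $G$ has a prism minor.*

**Proof.** We use a standard consequence of the block decomposition (see Wood and Linusson, 2010). Given three vertices of a connected graph, either they lie in different branch sets of a $K_3$ minor, or there is a vertex whose deletion leaves at most one of them in each component.

Suppose that $G$ has no prism minor, and let $S$ be a leaf. By Lemma 10, its three outer ends are distinct. The first alternative, applied to them in $G-S$, would give a prism minor. So there is a vertex $d$ such that each component of $G-S-d$ contains at most one outer end. Call the components that contain one the *branches* of $S$. There are at least two branches.

Let $C$ be a branch, joined to $a\in S$ by the edge $r$. All other edges leaving $C$ end at $d$. The other two edges of $\delta(S)$ give two internally disjoint paths from $a$ to $d$ that avoid $C$.

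We claim that $C$ contains a leaf. Take an edge $f$ from $C$ to $d$, and a cut $\delta(X)\in\mathcal L$ containing $f$, with $d\notin X$. If $X\not\subseteq C$, then $a\in X$, because $X$ is connected. The other two edges of $\delta(X)$ then lie on the two paths. Thus $\delta(X\cap C)\subseteq\{f,r\}$, which is impossible. So $X\subseteq C$. There are at least two such sets $X$, both containing the end of $f$ in $C$. One of them is not a singleton, and the claim follows.

Choose $S$ and $C$ with $|C|$ minimum, and let $S'\subseteq C$ be a leaf. The outer ends of $S'$ lie in $C\cup\{a,d\}$. No branch of $S'$ is contained in $C$, so each branch contains $a$ or $d$. Hence a single vertex separates $a$ from $d$ in $G-S'$. This contradicts the existence of the two paths. □

We can now prove our main result.

**Theorem 12** *Let $A$ be a totally half-modular matrix with parity graph $G$.*

1. *If $G$ has no prism minor, then $A$ is EJ if and only if it has no $A_3$ or $A_4$ minor.*
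2. *If $G$ is series-parallel, then $A$ is EJ if and only if it has no $A_3$ minor.*

**Proof.** The conditions are necessary, since the Edmonds–Johnson property is closed under minors. Assume the condition in 1 or in 2. We prove by induction on $|E|$ that $A$ is tame and EJ.

By Lemma 1 and induction, $A$ is critical. By Theorem 5, it is tame. Suppose that it is not EJ, so that Lemmas 6 and 7 apply.

Let $S$ be any leaf. Obtain $H$ from $G$ by contracting $V\setminus S$, if it is nonempty, and deleting all loops. Then $H$ is cubic and 3-edge-connected, with at least four vertices. So it is simple and 3-connected, and it has a $K_4$ minor. This settles 2.

By Dirac (1963), the only 3-connected cubic graphs with no prism minor are $K_4$ and $K_{3,3}$. For $a\in S$, the point $q_a$ gives a subgraph of $H$ with degree 3 at $a$ and degree 1 elsewhere. This is impossible in $K_{3,3}$, since both sides must have the same degree sum. Hence $H=K_4$.

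If $S=V$, then Lemma 9 gives an $A_4$ minor. Otherwise every leaf is a triangle, and Lemma 11 gives a prism minor. Both are contradictions. □

The next example shows that the prism has to be excluded. That Conjecture 4 fails is due to Del Pia (2026), and we claim no priority for the example.

**Proposition 13** *There is a totally half-modular matrix that has no $A_3$ or $A_4$ minor, is not EJ, and has as parity graph the prism with three loops.*

**Proof.** With indices modulo 3, let $L$ consist of the vectors $(u,v,r,z)\in\mathbb Z^{12}$ such that
$$u_1+v_1=u_2+v_2=u_3+v_3=:t,\qquad r_i+2z_i=u_{i+1}-u_{i+2}.$$
Taking $u,v_3,z$ as columns gives a $5\times7$ matrix. Its parity graph has triangles $u$ and $v$, matching edges $r$, and loops $z$.

*The lattice is tame.* Take a nonzero vector of $L$ with no proper conformal decomposition. Split $(u,v)$ conformally into $\{0,\pm1\}$-valued pieces, using the level sets of the five numbers $0,t,u_1,u_2,u_3$. Split $r$ conformally into signed unit vectors. The displayed equations assign a value of $2z$ to each piece. If this value is zero for a nonzero piece, then that piece is the whole vector.

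Otherwise, view each nonzero piece as an arc on $\{0,1,2,3\}$, with net inflow $2z_i$ at $i=1,2,3$. All degrees are even. At each vertex, pair entering arcs with leaving arcs as far as possible, and pair the remaining arcs arbitrarily. The resulting closed trails are conformal summands in $L$, so every such pairing gives a single trail.

If three arcs entered one vertex, two of them would be traversed in the same direction. Exchanging their partners would split the trail. So at most two arcs enter each vertex, and likewise at most two leave it. The level sets are nested, so the pieces of $(u,v)$ share a head or share a tail. The pieces of each $r_i$ are parallel. Hence the vector is small.

It follows that the matrix is totally half-modular. It has no $A_3$ minor, since tameness passes to minors and the vector $(1,1,1,-3)$ in Step 7 shows that $L(A_3)$ is not tame. Up to scaling, $W$ is the circulation space of the prism with its matching edges doubled. So the real matroid of the matrix is regular, while that of $A_4$ is not. This excludes an $A_4$ minor.

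Finally, impose $u,v\ge0$ and $r\ge-1$. Every integral solution satisfies $2t+r_1+r_2+r_3\ge0$. Indeed, the sum of the $r_i$ is even and hence at least $-2$, and $t=0$ forces each $r_i$ to be even. The point with $u_i=v_i=z_i=\frac13$ and $r_i=-\frac23$ violates this inequality. All its slacks equal $\frac13$, so it lies in the closure by Lemma 2. □

## 6 Conclusions

The parity graph of $A_4$ is $K_4$ with a loop. Theorem 12 and Proposition 13 therefore give two exact thresholds.

**Corollary 14** *Let $\mathcal G$ be a minor-closed class of graphs. Consider the totally half-modular matrices with a parity graph that belongs to $\mathcal G$ after its loops are deleted. Conjecture 4 holds for all of them if and only if $\mathcal G$ excludes the prism. All those without an $A_3$ minor are EJ if and only if $\mathcal G$ excludes $K_4$.*

We now return to the windy postman problem. For each edge $e$ of a graph $H$, let $x_{e^+}$ and $x_{e^-}$ count its traversals in the two directions. Prescribe an integral net inflow at each vertex. For each edge, impose integral or infinite lower and upper bounds on
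$$x_{e^+},\qquad x_{e^-},\qquad y_e=x_{e^+}+x_{e^-},\qquad f_e=x_{e^+}-x_{e^-}.$$

**Corollary 15** *One round of Chvátal cuts yields the integer hull of every such system if and only if $H$ is series-parallel.*

**Proof.** Translate a feasible system by an integral solution of its equations. We obtain a box polyhedron of the lattice of vectors $(x^+,x^-,y,f)$ in which $f$ is a circulation. As columns we take $x^-$ and the values of $f$ outside a spanning forest.

An elementary vector with $f=0$ is a multiple of $(1,1,2,0)$ on one edge. Any other is supported on a cycle, and one of $x_{e^+},x_{e^-},y_e$ vanishes on each edge of that cycle. Scaling it so that $f=\pm2$ on the cycle gives a small integral vector. Hence the matrix is totally half-modular.

A parity graph is obtained by replacing each edge $e$ of $H$ by $y_e$, $f_e$ and the parallel pair $x_{e^+},x_{e^-}$, joined in series. If $H$ is series-parallel, so is this graph. In that case the real matroid is built from the cycle matroid of $H$ and copies of $U_{2,4}$ by series connections, so it has no $M(K_4)$ minor. The matroid of $A_3$ is $M(K_4)$, and therefore Theorem 12 applies.

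With only the bounds $x\ge0$ and $y\ge l\ge0$, Lemma 2 gives the usual odd-cut constraints of the windy postman problem. The converse thus follows from the necessity part of Theorem 3. □

We have not determined all excluded minors that have a parity graph. By Theorem 12, any such minor other than $A_3$ and $A_4$ has a prism minor in its parity graph, and Lemma 7 describes a fractional extreme point of its closure. We do not know whether its parity graph must be the prism itself, apart from loops. A positive answer would leave only finitely many such excluded minors.
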